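# Convex Knapsack in the Time of a (min,+)-Convolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the continuous knapsack problem with separable convex profits. Its two-piece case is the separation problem of robust extensible bin packing. For that case, Goldberg, Poss and Marmor gave a dynamic program (DP) running in $O(n(P^{\max}+\log n))$ time, where $P^{\max}$ bounds the optimal profit, and a fully polynomial-time approximation scheme (FPTAS) running in $O(n^2/\epsilon)$ time. We solve the problem deterministically in
$$\tilde O\big(n+\min\{(P^{\max})^{1.834},\ p_{\max}^2,\ u_{\max}^2\}\big)$$
time, where $p_{\max}$ and $u_{\max}$ are the largest profit and weight of a single item. We also give a deterministic FPTAS running in $\tilde O(n+\epsilon^{-1.834})$ time. Here $1.834$ is the current exponent of (min,+)-convolution, and any improvement of it carries over. Both results hold for all piecewise-linear convex profits, with $n$ replaced by the number of pieces. Finally, for arbitrary convex profits given by a value oracle, we obtain an FPTAS with $\tilde O(n/\sqrt\epsilon)$ queries and show that this number is optimal up to logarithmic factors.

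## 1. Introduction

Suppose that a hospital has assigned its surgeries to $n$ shifts. It wishes to know how much overtime it may have to pay if the surgeries run late by at most $\Omega$ minutes in total. A delay is free until it has used up the idle time of its shift, and is then charged by the minute. The worst case therefore solves the *two-piece convex knapsack* problem
$$\max\Big\{\sum_{j\in[n]}(\gamma_j+\beta_jx_j)_+\ \Big|\ \sum_{j\in[n]}x_j\le\Omega,\ 0\le x\le u\Big\},\tag{2PCK}$$
where $\gamma_j\le0<\beta_j$. Goldberg et al. (2025) solve this problem in every iteration of their algorithm for robust extensible bin packing.

Some optimal solution uses all items but one either fully or not at all. Trying every choice of the exceptional *fractional* item thus reduces the problem to $n$ binary knapsack computations, for any convex profits; see, for example, Slavík & Švígler (2026). For general convex profits, Levi et al. (2014) give constant-factor approximations, and Malaguti et al. (2019) give an $O(n^{3/2}\Omega)$ DP and an $O(n^4/\epsilon^2)$ FPTAS. For (2PCK), Goldberg et al. (2025, Theorem 3 and Proposition 2) order the items by slope so that a single DP suffices. They obtain the exact bound $O(n(P^{\max}+\log n))$, its counterpart in $\Omega$, and an $O(n^2/\epsilon)$ FPTAS. Their Proposition 3 can use faster knapsack schemes, but calls them for each item separately.

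Binary knapsack, meanwhile, has much faster algorithms. It can be solved in $\tilde O(n+\min\{p_{\max},u_{\max}\}^2)$ time (Bringmann 2024, Jin 2024, Vaughn 2026) and approximated in $\tilde O(n+\epsilon^{-2})$ time (Chen et al. 2024, Mao 2024). After Alman & Vassilevska Williams (2026) found a truly subquadratic algorithm for (min,+)-convolution, both exponents were reduced essentially to that of convolution (Chen et al. 2026a,b, Zhou 2026). These algorithms do not provide the solution of every prefix of the slope order. To our knowledge, applying them to (2PCK) has so far cost a factor of $n$.

Our main contribution is to remove this factor, for all piecewise-linear convex profits. For (2PCK) the bounds compare as follows, with logarithmic factors omitted.

| Task | Previous bound | This paper |
|---|---|---|
| Exact, by total profit | $nP^{\max}$ | $n+(P^{\max})^{1.834}$ (Theorem 2) |
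| Exact, by item profit | $n^2p_{\max}$ or $n(n+p_{\max}^2)$ | $n+p_{\max}^2$ (Theorem 3) |
| Exact, by item weight | $n^2u_{\max}$ or $n(n+u_{\max}^2)$ | $n+u_{\max}^2$ (Theorem 3) |
| FPTAS | $n^2/\epsilon$ or $n(n+\epsilon^{-1.834})$ | $n+\epsilon^{-1.834}$ (Theorem 2) |

Where two previous bounds appear, the second comes from computing a binary knapsack table for each fractional item. The first and last of the new bounds match the best ones known for binary knapsack, which is a special case of (2PCK). For instances with few items we add a randomized bound of $\tilde O(n\sqrt{P^{\max}p_{\max}})$. We also determine the query complexity of approximation with arbitrary convex profits.

The main new ingredient is a family of *leave-one-out tables*. It has total size $\tilde O(n+1/\epsilon)$ and serves all choices of the fractional item at once. We split the items recursively so that a group at depth $t$ carries about a $2^{-t}$ fraction of the profit. The items outside the group then matter only in a profit window of that relative length. Rounding errors add up only along the path to the fractional item, so one mesh can be used throughout the recursion.

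Splitting by size and then into balanced groups is due to Bringmann (2017) and Cygan et al. (2019). Our deterministic split uses the canonical subsets of Chan (2026), and we show that one such split remains valid whichever item is excluded. Theorem 3 similarly makes the proximity partitions of Bringmann (2024) and Vaughn (2026) independent of the excluded item.

Section 2 sets up the problem and states the results that we use. Section 3 constructs the tables, and Section 4 gives the algorithms for convex knapsack. The proofs for profits given by an oracle are in the appendix.

## 2. Formulation and Known Tools

We consider
$$P^*=\max\Big\{\sum_{j\in[n]}p_j(x_j)\ \Big|\ \sum_{j\in[n]}x_j\le\Omega,\ 0\le x\le u\Big\},\tag{CK}$$
where each $p_j$ is convex and nondecreasing with $p_j(0)=0$. The capacity $\Omega$, the *weights* $u_j$ and the *profits* $\bar p_j=p_j(u_j)$ are positive integers. Until Section 4.3, the $p_j$ are piecewise linear, given by rational breakpoints, with $N$ pieces in total. For (2PCK), $N\le2n$.

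We write $u(X)=\sum_{j\in X}u_j$, and similarly for other vectors. Logarithms are binary. The notation $\tilde O$ hides factors polynomial in $\log n$, $\log N$, $\log(1/\epsilon)$ and the bit length of an input number.

We exclude the trivial cases in which all items fit together or no item fits. Let $K=\max\{\bar p(X)\mid u(X)\le\Omega\}$ be the binary optimum, so $1\le K\le P^*\le P^{\max}$. The usual greedy algorithm gives an integer $U$ with $K\le U\le2K$. Number the items by nonincreasing $\bar p_j/u_j$, and let $G$ be the longest prefix that fits. Maximality of $G$ and the linear relaxation give
$$u(G)\le\Omega\le u(G)+u_{\max},\qquad \bar p(G)\le K\le\bar p(G)+p_{\max}.\tag{1}$$

Put $\hat p_f(x)=p_f(\min\{x,u_f\})$ for $x\ge0$ and $\hat p_f(x)=-\infty$ for $x<0$. For $f\notin Y$, let
$$v(Y,f)=\bar p(Y)+\hat p_f(\Omega-u(Y)).$$
When finite, this is the value of a feasible integer point of (CK). The following observation is standard; compare Goldberg et al. (2025, Observation 2).

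**Observation 1.** *There are $f\in[n]$ and $S\subseteq[n]\setminus\{f\}$ with $v(S,f)=P^*$ and*
$$\Omega-u_f<u(S)\le\Omega,\qquad K-\bar p_f\le\bar p(S)\le K.\tag{2}$$

*Proof.* By monotonicity and convexity, the maximum is attained at a vertex of the face $\sum_jx_j=\Omega$. At most one coordinate of this vertex is strictly between its bounds. Let $S=\{j\mid x_j=u_j\}$. Let $f$ be that coordinate, or any item outside $S$ if there is none. The weight bounds follow, and $\bar p(S)\le K\le P^*\le\bar p(S)+\bar p_f$. ∎

A set $Y$ is an *$E$-cover* of $X$ if $u(Y)\le u(X)$ and $\bar p(Y)\ge\bar p(X)-E$. Errors add under composition and under disjoint unions. If neither set contains $f$, then
$$v(Y,f)\ge v(X,f)-E.\tag{3}$$
A *list* is a family of item sets. Each member is stored as its weight, its profit and pointers from which it can be recovered. We only ever recover the final solution.

The (min,+)-convolution of sequences $A,B$ is the sequence $t\mapsto\min_i(A_i+B_{t-i})$. Fix $\rho\in[1,2]$ such that it can be computed deterministically in $\tilde O(m^\rho)$ time for integer sequences of length $m$. By an algorithm of Liu, one can take $\rho=1.834$; see Zhou (2026, Section 1.1 and Lemma 3.9). Infinite entries and the recovery of minimizing indices cost nothing extra (Chen et al. 2026a, Lemma 2.1).

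**Fact 1** (Chen et al. 2026a). *Given an item set $I$ and $0<\eta\le\Lambda$, one can compute deterministically, in $\tilde O(|I|+(\Lambda/\eta)^\rho)$ time, a list of subsets of $I$ that contains an $\eta$-cover of every $X\subseteq I$ with $\bar p(X)\le\Lambda$.*

This is the list form of their Theorem 1.1. The proof of their Theorem 7.1 constructs the list, using their Lemma 6.1 for each profit band and their Lemma 2.6 to join the bands, and then selects the best member that fits. The case $\rho=2$ goes back to the all-capacities scheme of Chen et al. (2024).

**Fact 2** (Hershberger 1989). *The upper envelope of $m$ line segments can be computed in $O(m\log m)$ operations, and then evaluated at a point by binary search.*

The last two facts are needed only in Section 4.2.

**Fact 3** (Vaughn 2026, Theorem 4). *Let $X,Y$ be multisets of integers in $[W]$. Let $r=|X|\ge1$, and suppose that no value occurs more than $\mu$ times in $X$. If $r^2\ge512\mu W\lceil\log 2r\rceil$ and the sum of $Y$ is at least $256\mu W^2/r$, then $X$ and $Y$ have a common positive subset sum.*

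**Fact 4** (Aggarwal et al. 1987; see Vaughn 2026, Lemma 2). *The (min,+)-convolution of a sequence of length $m$ with a stored convex sequence can be evaluated at $m'$ consecutive indices, with minimizers, in $O(m+m')$ operations.*

## 3. Leave-One-Out Knapsack Tables

A *table* is a pair $(R,\mathcal L)$, where $R\subseteq[n]$ and $\mathcal L$ is a list of sets disjoint from $R$. Any member of $\mathcal L$ can therefore be completed by any fractional item from $R$.

Throughout this section we fix an error $0<E\le U$ and put
$$L=\lceil c_0\log(n+U/E)\rceil,\qquad B=L^7,\qquad \eta=\frac{E}{4L+6},$$
where $c_0\ge8$ is a sufficiently large absolute constant. Powers of $L$ are absorbed in $\tilde O$.

### 3.1 Extending a List and Halving a Group

We first describe how a group of items is added to a list whose profits lie in a short window.

**Lemma 1.** *Let $\Lambda\ge\eta$. Let $\mathcal A$ be a list whose profits lie in an interval of length $3\Lambda$, and let $I$ be disjoint from its members. In $\tilde O(|\mathcal A|+|I|+(\Lambda/\eta)^\rho)$ time one can compute a list $\operatorname{Ext}(\mathcal A,I,\Lambda)$ of $O(\Lambda/\eta)$ sets $A\cup Y$, with $A\in\mathcal A$ and $Y\subseteq I$. It contains a $3\eta$-cover of $A\cup X$ for every $A\in\mathcal A$ and every $X\subseteq I$ with $\bar p(X)\le\Lambda$.*

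*Proof.* Let $\mathcal Y$ be the list of Fact 1. Give $A\in\mathcal A$ the index $\lfloor\bar p(A)/\eta\rfloor$, and give $Y\in\mathcal Y$ the index $\lfloor\min\{\bar p(Y),\Lambda\}/\eta\rfloor$. Each list has its indices in an interval of length $O(\Lambda/\eta)$. Keep the lightest member of each index. One convolution then finds the lightest union $A\cup Y$ for each sum of indices.

If $Y$ is an $\eta$-cover of $X$, the index sum $i$ of $A$ and $Y$ satisfies $i\eta\ge\bar p(A)+\bar p(X)-3\eta$. The union kept for $i$ has profit at least $i\eta$ and weight at most $u(A)+u(X)$. ∎

The next lemma splits a group of items with similar profits. The construction follows Chan (2026). The property that we need is that the partition is chosen before the excluded set $F$ is known.

**Lemma 2.** *Let the items of $R$ have profits in $(b,2b]$, and let $k\ge B$ satisfy $\eta\le bk\le2U$. In $\tilde O(|R|+(bk/\eta)^\rho)$ time one can compute a partition $R=R_1\cup R_2$ with the following property. For every $F\subseteq R$ with $|F|\le1$, every $X\subseteq R\setminus F$ with $|X|\le k$ has an $\eta$-cover $X'\subseteq R\setminus F$ such that*
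$$|X'\cap R_i|\le\frac k2\Big(1+\frac1L\Big),\qquad i=1,2.$$

*Proof.* Give item $j$ the label $\lfloor(\bar p_j-b)k/\eta\rfloor$. Labels lie in $\{0,\dots,H-1\}$, where $H\le2bk/\eta$ is a power of two. If two sets have the same cardinality, at most $k$, and the same label sum, then their profits differ by at most $\eta$.

*Canonical sets.* Form the binary tree of dyadic intervals of labels. Below each single label, continue with a balanced binary tree on the items having that label. A node $w$ thus has an item set $R_w$ whose labels lie among $\ell_w$ consecutive integers, with $\ell_w=1$ in the lower part. Each leaf has at most one item.

For each node $w$, each cardinality at most $B$ and each attainable label sum, choose a lightest subset of $R_w$ with that cardinality and sum. Call these sets *canonical*. Node $w$ has $O(B^2\ell_w)$ canonical sets. They are obtained from those of its children by $O(B^2)$ convolutions of length $O(B\ell_w)$, one for each pair of cardinalities.

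The lengths $\ell_w$ sum to $H$ on each level of the upper part, and the lower part has $O(|R|)$ nodes. Hence there are $m=\tilde O(|R|+H)$ canonical sets, and they can be listed explicitly in $\tilde O(|R|+H^\rho)$ time. Both $H$ and $m$ are bounded by a fixed polynomial in $n$, $U/E$ and $L$. So, for $c_0$ large enough, the tree has height at most $L$ and $\ln(2m)\le L$.

*The partition.* Put $\theta=L^{-3}$ and assign the items to $R_1$ or $R_2$ one at a time. For a canonical set $C$, let $c_i$ be the current value of $|C\cap R_i|$. Consider the potential
$$\sum_C\big[(1+\theta)^{c_1}(1-\theta)^{c_2}+(1-\theta)^{c_1}(1+\theta)^{c_2}\big],$$
which initially equals $2m$. Its average over the two assignments of the next item equals its current value, so we can choose an assignment that does not increase it. Only the sets containing that item need to be examined, and the total time is $\tilde O(|R|+mB)$.

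At the end, each term is at most $2m$. Since $\ln(1\pm\theta)\ge\pm\theta-\theta^2$, we get $\theta|c_1-c_2|-\theta^2B\le L$. That is,
$$\big||C\cap R_1|-|C\cap R_2|\big|\le2L^4\quad\text{for every canonical }C.\tag{4}$$

*The cover.* Given $F$ and $X$, call a node $w$ *heavy* if $R_w$ meets $F$ or contains more than $B$ items of $X$. Ancestors of heavy nodes are heavy, and each depth has at most $1+k/B$ heavy nodes. A leaf is heavy only if its item is in $F$. The maximal nodes that are not heavy therefore partition $R\setminus F$, and there are at most $2L(1+k/B)\le4Lk/B$ of them.

In each such node $w$, replace $X\cap R_w$ by the canonical set of $w$ with the same cardinality and label sum. The union $X'$ avoids $F$, weighs at most $u(X)$, and has the cardinality and label sum of $X$. It is thus an $\eta$-cover of $X$. By (4), the sizes of its two parts differ by at most $(4Lk/B)\cdot2L^4=8k/L^2\le k/L$. ∎

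### 3.2 Constructing the Tables

Algorithm 1 treats each dyadic profit band in turn as the band of the excluded item. In a call to Split, $R$ is the set of items still undecided, and $\mathcal A$ lists choices for all other items. The number $k$ bounds how many items are still to be chosen from $R$.

> **Algorithm 1: Leave-one-out tables**
>
> 1. Let $\mathcal L_0$ consist of the members of $\operatorname{Ext}(\{\emptyset\},[n],U)$ of weight at most $\Omega$. Let $Z$ be their largest profit.
> 2. Output the table $(\{j\mid u_j>\Omega\},\mathcal L_0)$.
> 3. For each $b\in\{E,2E,4E,\dots\}$ with $b<U$, put $R=\{j\mid u_j\le\Omega,\ b<\bar p_j\le2b\}$ and call Split$(R,\operatorname{Ext}(\{\emptyset\},[n]\setminus R,U),U/b)$.
>
> **Split**$(R,\mathcal A,k)$
>
> 4. Delete from $\mathcal A$ every set of weight above $\Omega$ or profit below $Z-5bk$.
> 5. If $k\le B$, do the following and return. For each of the first $BL+1$ primes $q$ and each residue $r$ modulo $q$, put $R'=\{j\in R\mid j\equiv r\pmod q\}$ and output $(R',\operatorname{Ext}(\mathcal A,R\setminus R',2bk))$.
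> 6. Partition $R=R_1\cup R_2$ by Lemma 2, and put $k'=\frac k2(1+\frac1L)$.
> 7. For $i=1,2$, call Split$(R_i,\operatorname{Ext}(\mathcal A,R_{3-i},2bk),k')$.

**Theorem 1.** *Algorithm 1 runs in $\tilde O(n+(U/E)^\rho)$ time, and $K-E\le Z\le K$. The lists of its tables have total size $\tilde O(U/E)$, and each item belongs to the set $R$ of $\tilde O(1)$ tables. Moreover, let $\bar p_f>E$, and let $S\subseteq[n]\setminus\{f\}$ satisfy $u(S)\le\Omega$ and $\bar p(S)\ge K-\bar p_f$. Then some table $(R,\mathcal L)$ has $f\in R$ and an $E$-cover of $S$ in $\mathcal L$.*

*Proof.* The bounds on $Z$ follow from Lemma 1. By induction, the members of $\mathcal A$ are disjoint from $R$ in every call, so all outputs are tables.

Fix a band $b$. At depth $t$ the bound is $k_t=(U/b)2^{-t}(1+1/L)^t$. Since $U/b\le2^L$, we have $k_L<3<B$, so the depth is at most $L$. Every call has $k_t>1$, and
$$2^t\,bk_t\le3U.\tag{5}$$
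After line 4, all profits in $\mathcal A$ lie in $[Z-5bk,Z+E]$. This interval has length at most $6bk$ because $E\le b$. Hence Lemma 1 applies with $\Lambda=2bk$. Lemma 2 applies because $\eta\le bk\le U$.

*Running time.* A call at depth $t$ receives a list of size $O(bk_t/\eta)$ and creates $\tilde O(1)$ lists of that size. Apart from its recursive calls, it takes $\tilde O(|R|+(bk_t/\eta)^\rho)$ time. The $2^t$ sets $R$ at this depth are disjoint, and (5) gives
$$2^t(bk_t/\eta)^\rho\le(3U/\eta)^\rho .$$
Summing over $O(L)$ depths and $O(L)$ bands proves the time bound. The same sum with exponent one bounds the total list size. Each item belongs to the set $R$ of at most $BL+1$ tables.

*Covering property.* If $u_f>\Omega$, the table of line 2 suffices. Otherwise $E<\bar p_f\le K\le U$, so $f$ lies in some band $b$. Follow the calls for which $f\in R$. We claim that at depth $t$ there are $A\in\mathcal A$ and $X\subseteq R\setminus\{f\}$ such that
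$$|X|\le k_t\quad\text{and}\quad A\cup X\text{ is a }(3+4t)\eta\text{-cover of }S.\tag{6}$$
At depth zero, take $X=S\cap R$, which has at most $U/b$ items, and let $A$ be a $3\eta$-cover of $S\setminus R$.

Suppose that (6) holds in a call with bound $k$. Then $u(A)\le\Omega$ and
$$\bar p(A)\ge\bar p(S)-E-2bk\ge K-2b-b-2bk\ge Z-5bk,$$
so $A$ survives line 4.

If $k>B$, say that $f\in R_1$, and let $X'$ be given by Lemma 2 with $F=\{f\}$. The list passed to the call for $R_1$ contains a $3\eta$-cover $A'$ of $A\cup(X'\cap R_2)$. Then $A'$ and $X'\cap R_1$ satisfy (6) at depth $t+1$. This proves the claim.

If $k\le B$, the positive integer $\prod_{j\in X}|f-j|\le2^{BL}$ has at most $BL$ prime divisors. So some prime $q$ of line 5 does not divide it. The class $R'$ of $f$ modulo $q$ is then disjoint from $X$, and its list contains a $3\eta$-cover of $A\cup X$. The total error is at most $(4L+6)\eta=E$. ∎

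## 4. Convex Knapsack

We first apply the tables to solve and approximate (CK). We then give a DP whose running time depends only on the largest item, and finally consider profits given by an oracle.

### 4.1 Convolution Based DP and FPTAS

**Theorem 2.** *For (CK) with $N$ linear pieces, there are deterministic algorithms that compute*

1. *an optimal solution in $\tilde O(N+(P^{\max})^\rho)$ time;*
2. *for $0<\epsilon<1$, a feasible solution of value at least $(1-\epsilon)P^*$ in $\tilde O(N+\epsilon^{-\rho})$ time.*

*In particular, for (2PCK) the running times are $\tilde O(n+(P^{\max})^{1.834})$ and $\tilde O(n+\epsilon^{-1.834})$.*

*Proof.* Run Algorithm 1. For each table $(R,\mathcal L)$, use Fact 2 to compute the upper envelope of the functions $\hat p_g$, $g\in R$, on $[0,\Omega]$. For each $Y\in\mathcal L$ with $u(Y)\le\Omega$, one evaluation of this envelope gives $\max_{g\in R}v(Y,g)$. Return the best of these solutions and the binary solution of profit $Z$. By Theorem 1, the total time is $\tilde O(N+(U/E)^\rho)$.

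Let $(S,f)$ be as in Observation 1. For the first part, take $E=1/2$. Then $\bar p_f>E$, so some table with $f\in R$ contains an $E$-cover of $S$. Profits are integers, so this is a $0$-cover, and by (3) the output is optimal. Also $U/E\le4P^{\max}$.

For the second part, take $E=\epsilon U/4\le\epsilon P^*/2$. If $\bar p_f>E$, then Theorem 1 and (3) give a value of at least $P^*-E$. Otherwise, $P^*\le K+E\le Z+2E$. ∎

**Remark 1.** The exact algorithm uses Fact 1 only with $\eta<1$. This case also follows from Lemma 2, as in Chan (2026), because every $\eta$-cover is then a $0$-cover. For each band, start with $k=\Lambda/b$, halve, recurse on both halves, and merge the two lists by a convolution indexed by profit. When $k\le B$, the canonical sets of the root form the list. The bands are merged in the same way.

**Remark 2.** For the two-piece profits $p_j(x)=\bar p_j\,(x-u_j+1)_+$, Observation 1 gives $P^*=K$. Improving either exponent of Theorem 2 would therefore also improve it for computing, or approximating, the binary knapsack optimum.

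### 4.2 A DP for Small Items

We treat profits and weights together. Define the *key* $a_j$, the *cost* $c_j$ and the *target* $z$ by either
$$(a_j,c_j,z)=(\bar p_j,u_j,K)\qquad\text{or}\qquad(a_j,c_j,z)=(u_j,-\bar p_j,\Omega),$$
and put $W=\max_ja_j$. In the first case, $K$ can be computed in $\tilde O(n+W^2)$ time (Vaughn 2026, Corollary 12). In both cases $c_j/a_j$ is nondecreasing in $j$, and a set with the same key and no larger cost is a $0$-cover.

Fix $(S,f)$ as in Observation 1. Replace $S$ by a cheapest subset of $[n]\setminus\{f\}$ with the same key, breaking ties by the lexicographically greatest incidence vector. Then still $v(S,f)=P^*$, and by (1) and (2),
$$z-a_f\le a(S)\le z,\qquad |a(S)-a(G)|\le W.\tag{7}$$
The set $S$ satisfies the following exchange rule.

> (X) If $A\subseteq[n]\setminus(S\cup\{f\})$ and $A'\subseteq S$ are nonempty and $\max A<\min A'$, then $a(A)\ne a(A')$.

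Indeed, equal keys would give $c(A)\le c(A')$, and replacing $A'$ by $A$ would contradict the choice of $S$.

A *chain* is a set of items with a common key. The next proof adapts the buffer argument of Bringmann (2024) and Vaughn (2026).

**Lemma 3.** *Let $h=\lceil\log2n\rceil$ and $\Delta=2^{18}h^3W^2$. Without knowing $S$ or $f$, one can partition $[n]$ in $\tilde O(n)$ time into chains $C_1,\dots,C_m$, with $m\le2hW$, such that*
$$a\big((S\triangle G)\cap(C_i\cup\dots\cup C_m)\big)\le\Delta/i\qquad\text{for all }i\in[m].$$

*Proof.* The cut after $G$ divides the items into two sides. On each side, number the items of each key by increasing distance from the cut. For each power of two $\mu$, the items of one key and one side numbered $\mu,\dots,2\mu-1$ form a chain, if there are any.

For a fixed side and $\mu$, sort the at most $W$ chains by the distance of their nearest item from the cut. For each power of two $d$, the chains in positions $d,\dots,2d-1$ form a *part* of *order* $d$. There are at most $2h$ pairs of a side and a value of $\mu$. Finally, list all chains by nondecreasing order.

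Put $D^-=G\setminus(S\cup\{f\})$, $D^+=S\setminus G$ and $D=D^-\cup D^+$. By (7),
$$|a(D^+)-a(D^-)|\le2W.\tag{8}$$
We claim that every part $I$ of order $d$ satisfies
$$a(D\cap I)\le2^{13}hW^2/d.\tag{9}$$

*Case $d\le2$.* Any two sequences of $W$ integers from $[W]$ have a common positive subset sum. To see this, take the $W+1$ prefix sums of the sequence with the smaller total. Subtract each from the first prefix sum of the other sequence that is at least as large. The differences lie in $\{0,\dots,W-1\}$, so two of them coincide. Hence (X) implies that $D^-$ or $D^+$ has fewer than $W$ items. By (8), both have key at most $2W^2$, which gives (9).

*Case $\mu d^2<2^{13}hW$.* Here $a(I)\le\mu dW$ gives (9).

*Remaining case.* For the key of each of the first $d-1$ chains with the same side and $\mu$, take the items on that side numbered $1,\dots,\mu$. These $\mu(d-1)$ items lie between $I$ and the cut. Delete $f$ if it is among them. Divide the rest into those inside and those outside $S$, and let $X$ be the larger class. Since $d\ge4$,
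$$r=|X|\ge(\mu(d-1)-1)/2\ge\mu d/4.$$
Thus $r^2\ge512\mu Wh$, and each key occurs at most $\mu$ times in $X$. By Fact 3, any set whose keys have no positive subset sum in common with those of $X$ has key below $2^{10}W^2/d$. Rule (X) provides such a set in each situation:

| | $X\subseteq S$ | $X\cap S=\emptyset$ |
|---|---|---|
| $I\subseteq G$ | $D^-\cap I$ | $D^+$ |
| $I\cap G=\emptyset$ | $D^-$ | $D^+\cap I$ |

Together with (8), this gives $a(D\cap I)\le2^{10}W^2/d+2W$. Since $d\le W$, (9) follows.

If $C_i$ has order $d$, then $i<4hd$. Summing (9) over all parts of order at least $d$ gives at most $2^{15}h^2W^2/d\le2^{17}h^3W^2/i$. Item $f$ adds at most $W\le2hW^2/i$. ∎

**Theorem 3.** *Problem (CK) with $N$ linear pieces can be solved deterministically in $\tilde O(N+\min\{p_{\max},u_{\max}\}^2)$ time.*

*Proof.* Choose the definition of keys with the smaller $W$. Let $J$ be a union of chains. An *array of radius $r$* for $J$ stores, for each integer $y\in[-r,r]$, at most one set $O\subseteq J$ with $a(O)=a(G\cap J)+y$. Call the array *good* if it stores a set with key $a(S\cap J)$ and cost at most $c(S\cap J)$.

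To *insert* a chain $C$ with key $w$, we compute for each new entry the cheapest union of an old entry and a prefix of $C$. The items of $C$ have nondecreasing costs, so the cost of a prefix is convex in its length. Apply Fact 4 to each residue modulo $w$. The insertion then takes $O(r+W)$ operations if both radii are at most $r$. It preserves goodness provided that the new radius is at least $|a(S\cap J)-a(G\cap J)|$ for the new union $J$. Note that $W\le\Delta/i$ for all $i\le m$.

*Leaving out a chain.* For each power of two $s\le m$, consider the block of chains $C_i$ with $s\le i<2s$. Starting from the empty set, insert all chains outside the block in decreasing order of $i$, using radius $\Delta/i$ for $C_i$. By Lemma 3 these arrays are good. The total work is $O(\sum_i\Delta/i)=\tilde O(\Delta)$.

From now on use radius $2\Delta/s$. If all chains outside $J$ belong to the block, then (7) and Lemma 3 give
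$$|a(S\cap J)-a(G\cap J)|\le W+\Delta/s\le2\Delta/s,$$
so all later arrays are good. Divide the block into two halves. For each half, insert the other half into a copy of the array and recurse. After $O(s\log 2s)$ insertions, each taking $O(\Delta/s)$ operations, every chain $C$ of the block has a good array for $[n]\setminus C$. Over all blocks, both the time and the total size of these arrays are $\tilde O(\Delta)$.

*Choosing the fractional item.* Let $C$ be a chain with key $w$. For each entry $O$ of its array, consider the sets $Y$ that consist of $O$ and a prefix of $C$ and satisfy $|a(Y)-z|\le w$. There are at most three of them. With $y=\Omega-u(Y)$, evaluate
$$\bar p(Y)+\max\Big\{\max_{g\in C\setminus Y}\hat p_g(y),\ \max_{g\in C\cap Y}\big(\hat p_g(y+u_g)-\bar p_g\big)\Big\}.\tag{10}$$
The candidates in (10) are the values $v(Y\setminus\{g\},g)$, so each finite one comes from a feasible solution.

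The two maxima range over a suffix and a prefix of $C$. Build a balanced binary tree on $C$, and store at each node the upper envelopes of both families of functions. Each evaluation of (10) then takes $\tilde O(1)$ time. By Fact 2, building the trees for all chains takes $\tilde O(N)$ time.

It remains to show that $P^*$ is among the values found. Let $C$ contain $f$, and let $O$ be the entry that makes its array good. Let $S'$ consist of $O$ and the first $|S\cap C|$ items of $C\setminus\{f\}$. Then $a(S')=a(S)$ and $c(S')\le c(S)$, so $v(S',f)=P^*$. One of $S'$ and $S'\cup\{f\}$ consists of $O$ and a prefix of $C$. By (7), its key is within $a_f=w$ of $z$. That set is therefore examined, and (10) equals $P^*$ for it. ∎

### 4.3 General Convex Profits

Now let the $p_j$ be arbitrary convex nondecreasing functions with $p_j(0)=0$, available through a value oracle. The first result combines the usual divide-and-conquer for leaving out one item with the random-order technique of Bringmann & Cassis (2023) and He & Xu (2024). Up to logarithmic factors, its bound never exceeds $nP^{\max}$.

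**Proposition 1.** *In $\tilde O\big(n\min\{P^{\max},\sqrt{P^{\max}p_{\max}}\}\big)$ time, a randomized algorithm finds a feasible solution of (CK) that is optimal with probability at least $1-1/n$.*

*Proof.* See Appendix A.1. ∎

For approximation we use the classical $O(\epsilon^{-1/2})$ rate for piecewise-linear interpolation of convex functions (see Rote 1992). The resulting number of queries cannot be improved, apart from logarithmic factors.

**Proposition 2.** *Suppose that the $p_j$ take integer values at integers.*

1. *There is a deterministic FPTAS for (CK) that makes $\tilde O(n/\sqrt\epsilon)$ queries and runs in $\tilde O(n/\sqrt\epsilon+\epsilon^{-\rho})$ time.*
2. *Let $\epsilon\le1/36$ and $n\ge\epsilon^{-1/2}$. Every algorithm that finds a $(1-\epsilon)$-approximate solution with probability at least $2/3$ makes at least $c\,n/\sqrt\epsilon$ queries in the worst case, where $c>0$ is an absolute constant.*

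*Proof.* See Appendix A.2. ∎

## 5. Conclusion

We have shown that piecewise-linear convex knapsack can be solved in $\tilde O(N+(P^{\max})^\rho)$ time and approximated in $\tilde O(N+\epsilon^{-\rho})$ time, as binary knapsack can. In particular, these bounds apply to the separation of integer solutions in robust extensible bin packing. The improvements are asymptotic, and we have not tried to reduce the logarithmic factors.

One gap remains. In terms of the largest item, Theorem 3 is quadratic, whereas binary knapsack admits every exponent above $\max\{\rho,3/2\}$ (Chen et al. 2026b, Zhou 2026). We do not know whether the same holds for (2PCK).

## References

Aggarwal, A., Klawe, M., Moran, S., Shor, P. & Wilber, R. (1987). Geometric applications of a matrix-searching algorithm. *Algorithmica* 2.

Alman, J. & Vassilevska Williams, V. (2026). Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783.

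Bringmann, K. (2017). A near-linear pseudopolynomial time algorithm for subset sum. *SODA*.

Bringmann, K. (2024). Knapsack with small items in near-quadratic time. *STOC*.

Bringmann, K. & Cassis, A. (2023). Faster 0-1-knapsack via near-convex min-plus-convolution. *ESA*.

Chan, T. M. (2026). Derandomizing pseudopolynomial algorithms for subset sum. arXiv:2601.01390.

Chen, L., Lian, J., Mao, Y. & Zhang, G. (2024). A nearly quadratic-time FPTAS for knapsack. *STOC*.

Chen, L., Lian, J., Mao, Y. & Zhang, G. (2026a). From convolution to knapsack approximation. arXiv:2611.22809.

Chen, L., Mao, Y. & Zhang, G. (2026b). Bounded integer programming via min-plus convolution. arXiv:2611.24386.

Cygan, M., Mucha, M., Węgrzycki, K. & Włodarczyk, M. (2019). On problems equivalent to (min,+)-convolution. *ACM Transactions on Algorithms* 15.

Goldberg, N., Poss, M. & Marmor, Y. N. (2025). Robust extensible bin packing and a convex knapsack problem. arXiv:2510.23765.

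He, Q. & Xu, Z. (2024). Simple and faster algorithms for knapsack. *SOSA*.

Hershberger, J. (1989). Finding the upper envelope of $n$ line segments in $O(n\log n)$ time. *Information Processing Letters* 33.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58.

Jin, C. (2024). 0-1 knapsack in nearly quadratic time. *STOC*.

Levi, R., Perakis, G. & Romero, G. (2014). A continuous knapsack problem with separable convex utilities: approximation algorithms and applications. *Operations Research Letters* 42.

Malaguti, E., Monaci, M., Paronuzzi, P. & Pferschy, U. (2019). Integer optimization with penalized fractional values: the knapsack case. *European Journal of Operational Research* 273.

Mao, X. (2024). $(1-\epsilon)$-approximation of knapsack in nearly quadratic time. *STOC*.

Rote, G. (1992). The convergence rate of the sandwich algorithm for approximating convex functions. *Computing* 48.

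Slavík, A. & Švígler, V. (2026). Optimal allocation in combat models with multiple battlefields. arXiv:2610.03336.

Vaughn, T. (2026). Simpler algorithms for knapsack, subset sum, and min-plus convolution. arXiv:2609.37449.

Zhou, H. (2026). Bounded knapsack in truly subquadratic time. arXiv:2611.15792, version 2.

## A. Proofs for General Convex Profits

### A.1 Proof of Proposition 1

Let $(S,f)$ be as in Observation 1. Put $W=\min\{p_{\max},U\}$ and $\lambda=\ln(2n^3)$. Every item of $S$ has profit at most $W$, and (1) and (2) give $|\bar p(S)-\bar p(G)|\le W$.

Arrange the items in uniformly random order. Let $J$ be the set of items in a fixed interval of positions. Then $\bar p(S\cap J)$ is a sum of $|J|$ samples, drawn without replacement, of numbers in $[0,W]$. The corresponding sum with replacement has variance at most $\sum_{j\in S}\bar p_j^2\le UW$.

By Hoeffding (1963, Theorem 4), Bernstein's inequality also applies without replacement. So the deviation from the mean exceeds $\sqrt{2UW\lambda}+2W\lambda/3\le3\lambda\sqrt{UW}$ with probability at most $2e^{-\lambda}$. With probability at least $1-1/n$, all intervals therefore satisfy
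$$\big|\bar p(S\setminus J)-(1-|J|/n)\,\bar p(G)\big|\le4\lambda\sqrt{UW}.\tag{11}$$

We run the profit-indexed knapsack DP so that the items not yet inserted always form an interval $J$. We retain only the profit levels within $4\lambda\sqrt{UW}$ of $(1-|J|/n)\bar p(G)$. Start with all positions and divide the current interval into halves. To recurse on the left half, insert the right half from right to left into a copy of the array. Treat the right half symmetrically. When $J=\{g\}$, evaluate $v(Y,g)$ for every stored set $Y$.

There are $O(n\log n)$ insertions, each taking $\tilde O(\sqrt{UW})$ time. Under (11), every array has an entry of profit $\bar p(S\setminus J)$ and weight at most $u(S\setminus J)$. For $J=\{f\}$ this entry is a $0$-cover of $S$, so the best solution found is optimal. ∎

### A.2 Proof of Proposition 2

*Part 1.* Replace each $u_j$ by $\min\{u_j,\Omega\}$ and delete the items of zero profit, so that $0<\bar p_j\le P^*$. Fix an item and drop its subscript. Put $\delta=\epsilon\bar p/2$. For integers $0\le x<u$, let $s(x)=p(x+1)-p(x)$. This function is nonnegative and nondecreasing.

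Starting from $t_0=0$, let $t_{i+1}$ be the largest integer $t\in(t_i,u]$ with
$$(t-t_i)\big(s(t-1)-s(t_i)\big)\le\delta.$$
It can be found by binary search. The linear interpolant $\tilde p$ through these points is convex, is at least $p$, and agrees with $p$ at $0$ and $u$. On $[t_i,t_{i+1}]$ its slope is at most $s(t_{i+1}-1)$, while the increments of $p$ are at least $s(t_i)$. Hence $\tilde p\le p+\delta$ at integers.

If $t_{i+1}<u$, maximality gives
$$(t_{i+1}-t_i)\big(s(t_{i+1})-s(t_i)\big)>\delta/2.$$
For a power of two $r$, suppose that $q+1$ breakpoints satisfy $r\le u-t_i<2r$. They span a length less than $r$, and their values $s(t_i)$ lie in $[0,\bar p/r]$. The Cauchy–Schwarz inequality gives $q\sqrt{\delta/2}\le\sqrt{r\cdot\bar p/r}$, so $q\le2/\sqrt\epsilon$. Thus $\tilde p$ has $O(\epsilon^{-1/2}\log2u)$ pieces.

Apply Theorem 2 to the interpolants with accuracy $\epsilon/2$. Its output is an integer point with at most one coordinate strictly between its bounds. Its true value is therefore at least $(1-\epsilon/2)P^*-\epsilon P^*/2$.

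*Part 2.* Let $m=\lfloor1/(2\sqrt\epsilon)\rfloor\ge3$ and $\Omega=m$. Let $\phi$ be the linear interpolant of $x^2$ at the integers, so $x^2\le\phi(x)\le x^2+1/4$. The base instance has $m$ linear items of weight one, with slopes $1,3,\dots,2m-1$. It also has $n-m$ *long* items of weight $m$, with profit function $\phi$.

If the long items receive a total amount $\sigma$, the linear items earn at most $m^2-\phi(\sigma)$. Since $\phi$ is superadditive, every feasible point has value at most $m^2$. If two long items receive amounts $x,y>3/2$, the value is below $m^2-4$, because
$$\phi(x+y)-\phi(x)-\phi(y)\ge2xy-1/2>4.$$

For a long item $f$ and $t\in\{2,\dots,m-1\}$, define instance $(f,t)$ by adding $(1-|x-t|)_+$ to $p_f$. The two slopes next to $t$ both become $2t$, so $p_f$ remains convex and nondecreasing. The optimum becomes $m^2+1$.

Since $\epsilon(m^2+1)<1/2$, a $(1-\epsilon)$-approximate solution has value above $m^2+1/2$. It must therefore have $|x_f-t|<1/2$, and it gives no other long item more than $3/2$. So each point is acceptable for at most one instance $(f,t)$.

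Fix the random bits of an algorithm with at most $Q$ queries, and run it on the base instance. The answer to each query changes in at most two of the instances $(f,t)$. Hence the algorithm succeeds on at most $2Q+1$ of these $(n-m)(m-2)$ instances. Averaging over the random bits gives $2Q+1\ge\frac23(n-m)(m-2)$. Since $n\ge2m$ and $m\ge3$, the claim follows. ∎
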